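# Penalizing the Auxiliary Load in Optimal Control of Perfect Plasticity: The Exact Range in a Periodic Shear Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer and Walther approximate a displacement tracking problem of quasi-static perfect plasticity by a Yosida regularization with parameter $\lambda$. Their scheme contains a smoothness constraint on the stress and an auxiliary load, whose squared norm is penalized with weight $\lambda^{-\theta}$, $0<\theta<1$. We study how far these two devices can be reduced. If some minimizer is a strong solution, the scheme converges without the stress constraint for $1<\theta<2$. For $\theta\le1$, the unconstrained scheme fails for suitable smooth data, whatever the body and the material. For $\theta\ge2$, and also when the load is omitted, the scheme fails with or without the constraint for suitable smooth data in a planar periodic layer whose yield set has a corner in the direction of shear. For such a layer, the range $1<\theta<2$ of the unconstrained scheme is therefore exact. The main tool is a stability estimate, uniform in $\lambda$, for the strain rate under arbitrary perturbations of the Dirichlet data of uniform shear.

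## 1. Introduction

The subject of this paper is the Dirichlet control problem

$$
\left\{\begin{aligned}
\min\quad & J(u,u_D):=\Psi(u)+\tfrac\alpha2\|u_D\|^2_{H^1(0,T;H^2(\Omega;\mathbb R^n))}\\
\text{s.t.}\quad & \operatorname{div}\sigma=0,\qquad \nabla^s\dot u-\mathbb A\dot\sigma\in\partial I_{\mathcal K}(\sigma)\quad\text{in }\Omega,\\
& u=u_D\ \text{ and }\ u_D(0)=u_0\quad\text{on }\Gamma_D,\qquad (u,\sigma)(0)=(u_0,\sigma_0),
\end{aligned}\right.\tag{P}
$$

with the tracking functional

$$
\Psi(u):=\int_0^T\|\nabla^s\dot u-\mu\|^2_{\mathfrak M(\Omega)}+\|\dot u-v\|^2_{L^1(\Omega)}\,dt .
$$

Here $u$ is the displacement, $\sigma$ the stress, $\mathbb A$ the compliance tensor and $\mathcal K$ the set of admissible stresses. The boundary outside $\Gamma_D$ is free of traction. The state system is understood in the weak sense of Section 3, and it does not determine $u$ uniquely [10].

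Meyer and Walther [7] replace $\partial I_{\mathcal K}$ by its Yosida regularization $\partial I_\lambda$. They also add a load $\ell=-\operatorname{div}\sigma$ as a second control and minimize

$$
J_\lambda(u,u_D,\ell):=J(u,u_D)+\rho\,\|\ell\|^2_{L^2(0,T;\mathbf H_D^{-1})}+\|\dot\ell\|^2_{L^2(0,T;\mathbf H_D^{-1})}\tag{1.1}
$$

with $\rho=\lambda^{-\theta}$, $0<\theta<1$, under the constraint

$$
\|\dot\sigma\|_{L^2(0,T;L^2(\Omega))}+\|\sigma\|_{L^s(0,T;W^{1,p}(\Omega))}\le R,\tag{1.2}
$$

where $p>n$ and $s$ is large enough. They prove convergence if $R$ is large and some minimizer of (P) attains its Dirichlet data and has its strain rate in $L^2(L^2)\cap L^1(W^{1,p})$ [7, Theorem 6.3].

The bound $R$ depends on this unknown minimizer, but they regard the constraint as apparently unavoidable [7, Remarks 6.4 and 6.5]. They also state that Dirichlet controls cannot replace the load. Their evidence is a one-dimensional example with fixed Dirichlet data.

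We write $(\mathrm P_\lambda)$ for the regularized problem *without* (1.2) and allow any weight $\rho=\rho_\lambda$. Our results are the following.

1. If $\lambda\rho_\lambda\to\infty$, $\lambda^2\rho_\lambda\to0$, and some minimizer of (P) is a strong solution, then $(\mathrm P_\lambda)$ approximates (P) (Theorem 6.1).
2. If $\lambda\rho_\lambda$ is bounded, this is false for suitable smooth data, for every body and every material (Theorem 6.2). So (1.2) cannot be dropped in the range used in [7].
3. If $\lambda^2\rho_\lambda$ is bounded away from zero, or if the load is omitted, it is false for suitable smooth data in a planar periodic layer whose yield set has a corner in the direction of shear. Adding (1.2) does not help (Theorem 6.4). The minimizer in this example is unique, and its state is smooth. The periodic geometry is the only departure from the hypotheses of [7].

A short further example shows that the hypothesis of a strong minimizer cannot be omitted for any weight (Proposition 6.6).

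The third result is the main one. With frozen Dirichlet data it would be easy. However, a recovery sequence may perturb these data by any amount tending to zero, whereas viscosity selects the displacement through stresses of order $\lambda$. The control can, for instance, unload the whole body many times at vanishing cost and leave residual stresses much larger than $\lambda$. We prove that at a corner of the yield set the flow erases such stresses fast enough. Viscosity therefore still selects the displacement outside a small set of times (Theorem 5.2).

We now relate this to earlier work. The viscous approximation and the non-uniqueness of simple shear go back to Suquet [10]; see [3, 11] for the theory of the state system. Stress tracking needs no auxiliary load [6]. For objectives that bound $u$ in $H^1(0,T;H^1)$, the stress constraint is known to be dispensable [7, Remark 6.5(iii)], but $\Psi$ gives no such bound. Reverse approximation was studied for time discretizations in [8]. Our recovery sequence adapts an idea of Knees, Meyer and Sievers [5], who in finite dimensions attract the viscous solution to a prescribed one by a penalty and treat the resulting force as a load. Section 5 uses three classical ideas: monotonicity applied to translates of the stress, as in regularity theory [2], Nash's frequency splitting [9], and finite extinction for singular gradient flows, as in [4]. The new step is to make extinction work under a persistent forcing that is small only in the mean, uniformly in the viscosity.

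Section 2 fixes the notation. Section 3 treats the state equation and the passage to the limit, and Section 4 constructs the recovery sequence. The stability estimate is proved in Section 5 and applied to (P) in Section 6.

## 2. Notation and Standing Assumptions

**Body.** We admit two kinds of bodies.

- The first is that of [7]: a bounded $C^1$ domain $\Omega\subset\mathbb R^n$, $n\ge2$, with a closed set $\Gamma_D\subset\partial\Omega$ of nonempty relative interior, such that $\overline\Omega\setminus\Gamma_D$ is regular in the sense of Gröger.
- The second is the *periodic layer* $\Omega=(\mathbb R/2\pi\mathbb Z)\times(0,1)$, with $n=2$ and $\Gamma_D=\partial\Omega$.

**Spaces.** The time $T>0$ is fixed, and we write $L^2(X)$, $H^1(X)$, $C(X)$ for spaces of functions on $[0,T]$. We set $\|y\|^2_{H^1(X)}=\int_0^T\|y\|_X^2+\|\dot y\|_X^2\,dt$. Boldface denotes spaces of vector fields on $\Omega$, and $\mathbb L^p$ denotes Lebesgue spaces of symmetric matrix fields.

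The norm and scalar product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|\cdot\|_1$ is the norm of $L^1(\Omega)$. Matrices carry the Frobenius norm, and $\mathfrak M(\Omega)$ is the space of matrix-valued measures on the open set $\Omega$ with the total variation norm.

The space $\mathbf H^1_D$ consists of the fields vanishing on $\Gamma_D$, and Korn's inequality holds in it. Its dual is $\mathbf H_D^{-1}$, and $\|\cdot\|_*$ is the norm of $L^2(\mathbf H_D^{-1})$. We put

$$
\langle\operatorname{div}\tau,\varphi\rangle:=-(\tau,\nabla^s\varphi)\quad(\varphi\in\mathbf H^1_D),\qquad \mathcal E:=\{\tau\in\mathbb L^2:\operatorname{div}\tau=0\}.
$$

Generic constants $C$ never depend on $\lambda$, $\rho$ or the controls.

**Material.** The elasticity tensor $\mathbb C$ is constant, symmetric and coercive. We set $\mathbb A=\mathbb C^{-1}$ and $\|\tau\|_{\mathbb A}^2=(\mathbb A\tau,\tau)$. The yield set $K$ is a compact convex neighborhood of zero in the space of symmetric trace-free matrices, with projection $\pi_K$. With $\tau^D$ denoting the deviator, let

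$$
\mathcal K:=\{\tau\in\mathbb L^2:\tau^D\in K\text{ a.e.}\},\qquad I_\lambda:=\tfrac1{2\lambda}\operatorname{dist}(\cdot,\mathcal K)^2 .
$$

Then $\zeta=\partial I_\lambda(\sigma)=(\sigma^D-\pi_K\sigma^D)/\lambda$ satisfies

$$
\sigma-\lambda\zeta\in\mathcal K,\qquad(\zeta,\sigma-\tau)\ge\lambda\|\zeta\|^2\quad\forall\,\tau\in\mathcal K.\tag{2.1}
$$

For two such pairs this gives

$$
(\zeta_1-\zeta_2,\sigma_1-\sigma_2)\ge\lambda\|\zeta_1-\zeta_2\|^2.\tag{2.2}
$$

**Data.** The data are $\alpha>0$, $\mu\in L^2(\mathbb L^1)$, $v\in L^2(\mathbf L^1)$, $u_0\in\mathbf H^2$ and $\sigma_0\in\mathcal E\cap\mathcal K$, with $\operatorname{tr}(\nabla^su_0-\mathbb A\sigma_0)=0$. Controls always satisfy

$$
u_D\in H^1(\mathbf H^2),\quad u_D(0)-u_0\in\mathbf H^1_D,\qquad \ell\in H^1(\mathbf H_D^{-1}),\quad\ell(0)=0 .
$$

## 3. State Equation

Let $\mathcal U$ be the space of all $u\in H^1(\mathbf L^{n/(n-1)})$ with $\nabla^s\dot u\in L^2_w(\mathfrak M(\Omega))=L^2(C_0(\Omega))^*$. Weak convergence in $\mathcal U$ means weak convergence of $u$ in the first space and weak-$*$ convergence of $\nabla^s\dot u$ in the second. The functional $\Psi$ is lower semicontinuous for this convergence. Since $\mathrm{BD}(\Omega)\hookrightarrow\mathbf L^{n/(n-1)}$, every sequence with $u(0)=u_0$ and bounded $\Psi$ has a weakly convergent subsequence [7, Lemma 4.5].

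**Definition 3.1 (Solutions).** Let $u\in\mathcal U$ and $\sigma\in H^1(\mathbb L^2)$ satisfy $(u,\sigma)(0)=(u_0,\sigma_0)$ and $\sigma(t)\in\mathcal E\cap\mathcal K$ for all $t$. The pair is a *weak solution* if, for almost all $t$,

$$
(\nabla^s\dot u_D-\mathbb A\dot\sigma,\sigma-\tau)+\int_\Omega(\dot u-\dot u_D)\cdot\operatorname{div}\tau\,dx\ge0\qquad\forall\,\tau\in\mathcal K\text{ with }\operatorname{div}\tau\in\mathbf L^n.\tag{3.1}
$$

It is a *strong solution* if $u-u_D\in H^1(\mathbf H^1_D)$ and $\nabla^s\dot u-\mathbb A\dot\sigma\in\partial I_{\mathcal K}(\sigma)$ for almost all $t$.

Strong solutions are weak solutions, and (P) is posed over weak solutions. Testing (3.1) with the stress of another solution shows that $u_D$ determines $\sigma$. A *strong minimizer* is a global minimizer of (P) whose state is a strong solution.

The regularized state equation is

$$
-\operatorname{div}\sigma=\ell,\qquad\mathbb A\dot\sigma+\partial I_\lambda(\sigma)=\nabla^s\dot u,\qquad u-u_D\in\mathbf H^1_D,\qquad(u,\sigma)(0)=(u_0,\sigma_0).\tag{3.2}
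$$

Eliminating $\dot u$ by linear elasticity turns it into a Lipschitz differential equation for $\sigma$. Hence it has a unique solution in $H^1(\mathbf H^1)\times H^1(\mathbb L^2)$. We always write $\zeta=\partial I_\lambda(\sigma)$.

Problem $(\mathrm P_\lambda)$ is to minimize (1.1) subject to (3.2). We do not claim that its infimum is attained. Instead we consider *almost minimizers*, that is, feasible sequences with $\lambda\to0$ and $J_\lambda-\inf(\mathrm P_\lambda)\to0$. Their *accumulation points* are the weak subsequential limits of $(u_\lambda,u_{D,\lambda})$ in $\mathcal U\times H^1(\mathbf H^2)$.

Given $\ell$, let $\phi(t)\in\mathbf H^1_D$ solve $-\operatorname{div}\mathbb C\nabla^s\phi=\ell$, and put $\sigma^{\rm el}:=\mathbb C\nabla^s\phi$.

**Lemma 3.2 (Influence of the load).** *Let $(u,\sigma)$ and $(u^0,\sigma^0)$ solve (3.2) for the controls $(u_D,\ell)$ and $(u_D,0)$. Then*

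$$
\lambda^{-1}\|\sigma-\sigma^{\rm el}-\sigma^0\|^2_{C(\mathbb L^2)}+\|\zeta-\zeta^0\|^2_{L^2(\mathbb L^2)}\le C\lambda^{-2}\|\ell\|_*^2,\tag{3.3}
$$

$$
\|u-u^0\|^2_{H^1(\mathbf H^1)}\le C\big(\lambda^{-2}\|\ell\|_*^2+\|\dot\ell\|_*^2\big).\tag{3.4}
$$

*Proof.* The function $\eta=\sigma-\sigma^{\rm el}-\sigma^0$ takes values in $\mathcal E$, vanishes at $t=0$, and satisfies

$$
\mathbb A\dot\eta+\zeta-\zeta^0=\nabla^s(\dot u-\dot u^0-\dot\phi).
$$

The right-hand side is orthogonal to $\mathcal E$. Testing with $\eta$ and using (2.2) gives

$$
\tfrac12\tfrac d{dt}\|\eta\|_{\mathbb A}^2+\lambda\|\zeta-\zeta^0\|^2\le(\zeta-\zeta^0,\sigma^{\rm el})\le\tfrac\lambda2\|\zeta-\zeta^0\|^2+\tfrac1{2\lambda}\|\sigma^{\rm el}\|^2,
$$

which proves (3.3). Testing with $\dot\eta$ gives $\|\dot\eta\|\le C\|\zeta-\zeta^0\|$, and (3.4) follows from Korn's inequality. ∎

Loads of size $o(\sqrt\lambda)$ allow us to pass to the limit without any spatial regularity of the stress.

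**Proposition 3.3 (Passage to the limit).** *Let $\lambda\to0$ and let $(u_\lambda,\sigma_\lambda)$ solve (3.2) for $(u_{D,\lambda},\ell_\lambda)$. Suppose that $u_\lambda\rightharpoonup u$ in $\mathcal U$, $u_{D,\lambda}\rightharpoonup u_D$ in $H^1(\mathbf H^2)$, $\|\ell_\lambda\|_*^2=o(\lambda)$ and $\|\dot\ell_\lambda\|_*\le C$. Then there is $\sigma$ such that $(u,\sigma)$ is a weak solution for $u_D$.*

*Proof. Step 1. Convergence of the stress.* The unloaded stress satisfies

$$
(\mathbb A\dot\sigma^0_\lambda+\zeta^0_\lambda-\nabla^s\dot u_{D,\lambda},\tau)=0\qquad\forall\,\tau\in\mathcal E .
$$

Choosing $\tau=\dot\sigma^0_\lambda$ and then $\tau=\sigma^0_\lambda$, and using (2.1), we obtain

$$
\|\sigma^0_\lambda\|^2_{H^1(\mathbb L^2)}+\max_tI_\lambda(\sigma^0_\lambda(t))+\lambda\|\zeta^0_\lambda\|^2_{L^2(\mathbb L^2)}\le C .
$$

Along a subsequence, $\sigma_\lambda^0\rightharpoonup\sigma$ in $H^1(\mathbb L^2)$, with $\sigma(0)=\sigma_0$ and $\sigma(t)\in\mathcal E\cap\mathcal K$. The choice $\tau=d_\lambda:=\sigma^0_\lambda-\sigma$ gives

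$$
\tfrac12\|d_\lambda(t)\|_{\mathbb A}^2\le\int_0^t(\nabla^s\dot u_D-\mathbb A\dot\sigma,d_\lambda)+\int_0^t(\nabla^s(\dot u_{D,\lambda}-\dot u_D),d_\lambda).
$$

The first integral tends to zero by weak convergence. So does the second after an integration by parts in time, as in [6, Lemma 3.9], because $H^1(\mathbf H^2)$ embeds compactly in $C(\mathbf H^1)$.

By (3.3), $\hat\sigma_\lambda:=\sigma_\lambda-\sigma_\lambda^{\rm el}$ is therefore bounded in $C(\mathbb L^2)$, and $\hat\sigma_\lambda(t)\to\sigma(t)$ strongly for every $t$. Moreover $\|\zeta_\lambda\|_{L^2(\mathbb L^2)}\le C\lambda^{-1/2}$, so that $\int_0^T|(\zeta_\lambda,\sigma^{\rm el}_\lambda)|\,dt\to0$.

*Step 2. Flow rule.* Put $y_\lambda=u_\lambda-u_{D,\lambda}-\phi_\lambda\in H^1(\mathbf H^1_D)$. Then

$$
\zeta_\lambda=\nabla^s\dot y_\lambda+\nabla^s\dot u_{D,\lambda}-\mathbb A\dot{\hat\sigma}_\lambda .
$$

For $\tau$ as in (3.1), we integrate $(\zeta_\lambda,\sigma_\lambda-\tau)\ge0$ over $(t_0,t_1)$ and find

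$$
\Big[\int_\Omega y_\lambda\cdot\operatorname{div}\tau\,dx-\tfrac12\|\hat\sigma_\lambda-\tau\|^2_{\mathbb A}\Big]_{t_0}^{t_1}+\int_{t_0}^{t_1}(\nabla^s\dot u_{D,\lambda},\hat\sigma_\lambda-\tau)\,dt\ge-\int_{t_0}^{t_1}(\zeta_\lambda,\sigma_\lambda^{\rm el})\,dt .
$$

Since $\|\phi_\lambda\|^2_{C(\mathbf H^1)}\le C\|\ell_\lambda\|_*\|\dot\ell_\lambda\|_*\to0$, every term converges. The limit is (3.1) integrated over $(t_0,t_1)$. Hence (3.1) holds at all common Lebesgue points of $\dot u$, $\dot u_D$ and $\dot\sigma$, and these do not depend on $\tau$. ∎

## 4. Reverse Approximation with Small Loads

The recovery loads in [7] are shown there to be $O(\sqrt\lambda)$. We obtain loads whose size exceeds $\lambda$ by an arbitrarily slowly growing factor. To do so, we connect the regularized body to the prescribed motion by a Maxwell element of viscosity $\kappa$, and use the force of this element as the load.

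**Proposition 4.1 (Recovery sequence).** *Let $(\bar u,\bar\sigma)$ be a strong solution for $\bar u_D$, and let $\kappa=\kappa_\lambda>0$ satisfy $\lambda/\kappa\to0$ as $\lambda\to0$. Then there are loads with*

$$
\|\ell_\lambda\|_*^2\le C\lambda\kappa,\qquad\|\dot\ell_\lambda\|_*\to0,
$$

*such that the solutions of (3.2) for $(\bar u_D,\ell_\lambda)$ converge to $(\bar u,\bar\sigma)$ in $H^1(\mathbf H^1)\times H^1(\mathbb L^2)$.*

*Proof. Step 1. Construction.* We seek $y\in H^1(\mathbf H_D^1)$ and $\sigma,\chi\in H^1(\mathbb L^2)$ with $(y,\sigma,\chi)(0)=(0,\sigma_0,0)$ and

$$
\mathbb A\dot\sigma+\partial I_\lambda(\sigma)=\nabla^s(\dot{\bar u}+\dot y),\qquad\mathbb A\dot\chi+\chi/\kappa=\nabla^s\dot y,\qquad\sigma+\chi\in\mathcal E.\tag{4.1}
$$

Given the first two equations, the last condition is equivalent to

$$
\mathbb C\big(2\nabla^s\dot y+\nabla^s\dot{\bar u}-\partial I_\lambda(\sigma)-\chi/\kappa\big)\in\mathcal E .
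$$

By the Lax–Milgram lemma, this determines $\dot y$ as a Lipschitz function of $(\sigma,\chi)$. Thus (4.1) is a Lipschitz differential equation and has a unique solution. The pair $(\bar u+y,\sigma)$ solves (3.2) with $\ell_\lambda:=\operatorname{div}\chi$.

*Step 2. Size of the load.* Let $\bar\zeta=\nabla^s\dot{\bar u}-\mathbb A\dot{\bar\sigma}\in\partial I_{\mathcal K}(\bar\sigma)$. The two parts of (2.1) imply

$$
(\zeta-\bar\zeta,\sigma-\bar\sigma)\ge\lambda\|\zeta\|^2-\lambda(\bar\zeta,\zeta)\ge-\tfrac\lambda4\|\bar\zeta\|^2 .
$$

Hence the identity $(\sigma-\bar\sigma+\chi,\nabla^s\dot y)=0$ yields

$$
\tfrac12\tfrac d{dt}\big(\|\sigma-\bar\sigma\|^2_{\mathbb A}+\|\chi\|^2_{\mathbb A}\big)+\|\chi\|^2/\kappa\le\tfrac\lambda4\|\bar\zeta\|^2 .
$$

So $\sigma\to\bar\sigma$ in $C(\mathbb L^2)$ and $\|\chi\|^2_{L^2(\mathbb L^2)}\le C\lambda\kappa$.

*Step 3. Convergence of the rates.* We integrate $(\dot\sigma+\dot\chi,\nabla^s\dot y)=0$ and drop the nonnegative terms $I_\lambda(\sigma(T))$ and $\|\chi(T)\|^2/(2\kappa)$. This gives

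$$
\int_0^T\|\dot\sigma\|_{\mathbb A}^2+\|\dot\chi\|^2_{\mathbb A}\,dt\le\int_0^T(\dot\sigma,\nabla^s\dot{\bar u})\,dt .
$$

The function $t'\mapsto(\bar\zeta(t),\bar\sigma(t'))$ is maximal at $t'=t$, so $(\bar\zeta,\dot{\bar\sigma})=0$ almost everywhere. The last inequality can therefore be written as

$$
\int_0^T\|\dot\sigma-\dot{\bar\sigma}\|_{\mathbb A}^2+\|\dot\chi\|^2_{\mathbb A}\,dt\le\int_0^T(\dot\sigma-\dot{\bar\sigma},\bar\zeta-\mathbb A\dot{\bar\sigma})\,dt .
$$

It follows that $\dot\sigma$ is bounded in $L^2(\mathbb L^2)$, and by Step 2 it converges weakly to $\dot{\bar\sigma}$. The right-hand side thus tends to zero, so $\dot\sigma\to\dot{\bar\sigma}$ and $\dot\chi\to0$ strongly. Finally, $\nabla^s\dot y=\mathbb A\dot\chi+\chi/\kappa\to0$ in $L^2(\mathbb L^2)$, because $\|\chi/\kappa\|^2_{L^2(\mathbb L^2)}\le C\lambda/\kappa$. ∎

## 5. Stability of the Viscous Selection

We now show that small Dirichlet perturbations cannot do what the load does. Set

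$$
N:=e_1\otimes e_2+e_2\otimes e_1,\qquad V(x):=2x_2e_1,\qquad\text{so that }\nabla^sV=N .
$$

**Assumption 5.1 (Layer with a corner).** The body is the periodic layer, and there are $\sigma_*\in K$ and $c_0>0$ with

$$
N:(\sigma_*-\tau)\ge c_0|\sigma_*-\tau|\qquad\forall\,\tau\in K.\tag{5.1}
$$

Condition (5.1) holds for every polygon on which $\tau_{12}$ has a unique maximizer. An example is $K=\{|\tau_{11}|+|\tau_{12}|\le1\}$, with $\sigma_*=N$ and $c_0=1$. The elasticity tensor is arbitrary.

**Theorem 5.2 (Uniform stability of simple shear).** *Let Assumption 5.1 hold, and let $\sigma_0$ be constant with $\sigma_0^D=\sigma_*$. For all $\lambda>0$, all $S\in(0,T]$ and all controls $u_D$, the solution of (3.2) with $\ell=0$ satisfies*

$$
\int_0^S\min\{1,\|\nabla^s\dot u-N\|^2\}\,dt\le C\Big(\lambda+\int_0^S\|\dot u_D-V\|^2_{\mathbf H^2}\,dt\Big),\tag{5.2}
$$

*where $C$ depends only on $\mathbb C$ and $c_0$.*

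For $\lambda=0$ the estimate is false, since every monotone shear profile with the boundary values of $V$ is then the velocity of a solution.

We fix some notation for the proof. Put

$$
f:=\nabla^s\dot u_D-N,\qquad k:=\big(\|f\|^2+\|\partial_1f\|^2\big)^{1/2}\le C\|\dot u_D-V\|_{\mathbf H^2}.
$$

The state equation implies

$$
(\mathbb A\dot\sigma+\zeta-N,\tau)=(f,\tau)\qquad\forall\,\tau\in\mathcal E.\tag{5.3}
$$

With $\xi:=\pi_K\sigma^D-\sigma_*$, define

$$
\Phi:=I_\lambda(\sigma)-(N,\sigma-\sigma_*)+\tfrac\lambda2\|N\|^2=\tfrac\lambda2\|\zeta-N\|^2-(N,\xi).\tag{5.4}
$$

By (5.1), $-N:\xi\ge c_0|\xi|$. So both terms on the right are nonnegative.

Constant matrices belong to $\mathcal E$. Let $\mathcal E_0:=\{\tau\in\mathcal E:(\mathbb A\tau,\mathrm{Id})=0\}$ and

$$
q:=\sigma-\sigma_*-\lambda N-c(t)\,\mathrm{Id},
$$

where $c(t)$ is chosen so that $q(t)\in\mathcal E_0$. Then $q^D=\xi+\lambda(\zeta-N)$. For test functions in $\mathcal E_0$, we may replace $\dot\sigma$ by $\dot q$ in (5.3).

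Let $\langle\cdot\rangle$ denote the mean over $x_1$, and let $\tau_m:=e^{imx_1}\langle e^{-imx_1}\tau\rangle$, $m\in\mathbb Z$, be the Fourier components of a field $\tau$. Norms are extended to complex fields in the usual way. For $\nu\ge1$ we set $\psi_\nu(m):=m^2/(\nu^2+m^2)$ and

$$
E:=\|q\|^2_{\mathbb A}=\sum_m\|q_m\|^2_{\mathbb A},\qquad W_\nu:=\sum_m\psi_\nu(m)\|q_m\|^2_{\mathbb A},\qquad X:=\sup_m\|q_m\|_{\mathbb A}.
$$

The functions $\Phi$, $E$ and $W_\nu$ are absolutely continuous in time.

**Lemma 5.3 (Basic inequalities).** *For all $t$,*

$$
X\le C\big(\Phi+\sqrt{\lambda\Phi}\big),\tag{5.5}
$$

*and for almost all $t$,*

$$
\dot E+\Phi\le Ck\Phi+C\lambda k^2,\tag{5.6}
$$

$$
\dot\Phi+\tfrac12\|\dot\sigma\|^2_{\mathbb A}\le Ck^2,\tag{5.7}
$$

$$
\dot W_\nu\le2\sum_m\psi_\nu(m)\|f_m\|\,\|q_m\|.\tag{5.8}
$$

*Proof.* We first claim that $\|\tau\|_{\mathbb A}\le C\|\tau^D\|$ on $\mathcal E_0$. Write $\tau=\tau^D+\pi\,\mathrm{Id}$, so that $\nabla\pi=-\operatorname{div}\tau^D$. Let $\bar\pi$ be the mean of $\pi$ over $\Omega$. Nečas' inequality on the rectangle $(0,2\pi)\times(0,1)$ (see [1, Chapter IV]) gives

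$$
\|\pi-\bar\pi\|\le C\|\nabla\pi\|_{H^{-1}}\le C\|\tau^D\| .
$$

The claim follows because $\|\tau\|_{\mathbb A}\le\|\tau-\bar\pi\,\mathrm{Id}\|_{\mathbb A}$ for $\tau\in\mathcal E_0$.

The space $\mathcal E_0$ is closed and invariant under translations in $x_1$, so it contains the real and imaginary parts of $q_m$. Since $|\xi_m|\le\langle|\xi|\rangle\le-c_0^{-1}N:\langle\xi\rangle$, we obtain

$$
X\le C\|N:\langle\xi\rangle\|+C\lambda\|\zeta-N\|\le C\|N:\langle q\rangle\|+C\lambda\|\zeta-N\| .
$$

Testing $\operatorname{div}q=0$ with fields $\varphi(x_2)e_1$ shows that $N:\langle q\rangle=2\langle q_{12}\rangle$ does not depend on $x_2$. It therefore equals $(N,q)/|\Omega|$. By (5.4),

$$
|(N,q)|\le\Phi+C\lambda\|\zeta-N\|,\qquad\lambda\|\zeta-N\|\le\sqrt{2\lambda\Phi}.
$$

This proves (5.5).

Next we test (5.3) with $q$. We have $(\zeta,\xi)\ge0$ by (2.1), and hence

$$
(\zeta-N,q)=\lambda\|\zeta-N\|^2+(\zeta,\xi)-(N,\xi)\ge\Phi .
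$$

Since $k^2=\sum_m(1+m^2)\|f_m\|^2$, we also have $(f,q)\le CX\sum_m\|f_m\|\le CkX$. Now (5.5) and Young's inequality give (5.6).

Testing (5.3) with $\dot\sigma$ gives $\|\dot\sigma\|^2_{\mathbb A}+\dot\Phi=(f,\dot\sigma)$, which implies (5.7).

Finally, let

$$
P_\nu\tau:=\int_{\mathbb R}\tfrac\nu2e^{-\nu|h|}\,\tau(\cdot+he_1)\,dh .
$$

This average of translates has the Fourier multiplier $1-\psi_\nu$. We test (5.3) with $\tau=q-P_\nu q=\sigma-P_\nu\sigma\in\mathcal E_0$. Then $(\mathbb A\dot q,\tau)=\frac12\dot W_\nu$ and $(N,\tau)=0$. As $I_\lambda$ is convex and translation invariant,

$$
(\zeta,\tau)\ge I_\lambda(\sigma)-I_\lambda(P_\nu\sigma)\ge0 .
$$

This proves (5.8). ∎

If $k$ were uniformly small, (5.6) and (5.7) would already give the theorem. Since $k$ is only small in the mean, it can feed in energy while $\Phi$ is large. The next lemma limits the net gain of energy by the time $X$ is small again. The bound does not depend on the energy present at the start.

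**Lemma 5.4 (Net gain of energy).** *Let $0\le t_0<t_1\le T$, $\varepsilon\ge\int_{t_0}^{t_1}k\,dt$ and $\nu\ge1$. Then*

$$
E(t_1)-E(t_0)\le C\big(\varepsilon^2\nu^{-2}+\nu X(t_1)^2\big).
$$

*Proof.* We may assume that $\Delta:=E(t_1)-E(t_0)\ge0$. Put

$$
Y:=2\int_{t_0}^{t_1}\sum_m\psi_\nu(m)\|f_m\|\,\|q_m\|\,dt<\infty .
$$

Since $\psi_{2\nu}\le\psi_\nu$, (5.8) shows that $W_\nu$ and $W_{2\nu}$ each increase by at most $Y$ on any subinterval of $[t_0,t_1]$. Moreover, $\sum_m(1-\psi_{2\nu}(m))\le1+2\pi\nu\le8\nu$. For $t\in[t_0,t_1]$, we estimate $W_\nu$ forward from $t_0$ and $W_{2\nu}$ backward from $t_1$:

$$
W_\nu(t)\le E(t_0)+Y,\qquad W_{2\nu}(t)\ge W_{2\nu}(t_1)-Y\ge E(t_1)-8\nu X(t_1)^2-Y .
$$

Subtraction gives

$$
\Delta+\big(W_\nu(t)-W_{2\nu}(t)\big)\le2Y+8\nu X(t_1)^2,\tag{5.9}
$$

and both summands on the left are nonnegative. For $m\ne0$,

$$
\psi_\nu(m)-\psi_{2\nu}(m)=\frac{3\nu^2m^2}{(\nu^2+m^2)(4\nu^2+m^2)}\ge\frac{3\nu^2}4\,\frac{\psi_\nu(m)^2}{m^2}.
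$$

As $\psi_\nu(0)=0$, the Cauchy–Schwarz inequality and (5.9) yield

$$
Y\le\frac C\nu\int_{t_0}^{t_1}k\,(W_\nu-W_{2\nu})^{1/2}\,dt\le\frac{C\varepsilon}\nu\big(Y+\nu X(t_1)^2\big)^{1/2}.
$$

Hence $Y\le C(\varepsilon^2\nu^{-2}+\nu X(t_1)^2)$, and (5.9) finishes the proof. ∎

*Proof of Theorem 5.2.* Let $g:=k+k^2$ and $M_0:=\lambda\|N\|^2=4\pi\lambda$. Since $\zeta(0)=\xi(0)=0$, we have $\Phi(0)=M_0/2$ and $E(0)\le C\lambda^2$.

*Step 1. One excursion.* Let $M\ge M_0$. Suppose that $\Phi(t_0)=\Phi(t_1)=M$ and $\Phi>M$ on $(t_0,t_1)$. We claim that

$$
E(t_1)-E(t_0)\le CM\int_{t_0}^{t_1}g\,(M/\Phi)^{1/3}\,dt.\tag{5.10}
$$

Put $\varepsilon:=\int_{t_0}^{t_1}g\,dt$. By (5.7), $\Phi\le M+C\varepsilon$ on $[t_0,t_1]$.

If $\varepsilon\le M$, then $\Phi\le CM$ there. Since $\lambda\le M$, (5.6) bounds the left-hand side of (5.10) by $CM\varepsilon$, and the claim follows.

If $\varepsilon>M$, then $\Phi\le C\varepsilon$ there. By (5.5), $X(t_1)\le CM$. Lemma 5.4 with $\nu=(\varepsilon/M)^{2/3}$ bounds the left-hand side by

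$$
C\varepsilon^{2/3}M^{4/3}=CM\varepsilon\,(M/\varepsilon)^{1/3},
$$

and the claim follows again.

*Step 2. One level.* Let $t^*:=\max\{t\in[0,S]:\Phi(t)\le M\}$. The set $\{t\in(0,t^*):\Phi>M\}$ is a countable disjoint union of intervals as in Step 1. We integrate $\dot E$ over $(0,t^*)$, using (5.10) on these intervals and (5.6) elsewhere. Since $E(t^*)\ge0$, division by $M$ gives

$$
\int_0^S\frac\Phi M\,\mathbf 1_{\{\Phi\le M\}}\,dt\le\frac{C\lambda}M\Big(\lambda+\int_0^Sk^2\,dt\Big)+C\int_0^Sg\,\min\Big\{\frac\Phi M,\Big(\frac M\Phi\Big)^{1/3}\Big\}\,dt.\tag{5.11}
$$

*Step 3. Summation over the levels.* Let $M_j:=2^jM_0$ and $\omega:=\min\{1,\Phi/M_0\}$. Summing geometric series, we find

$$
\sum_{j\ge0}\frac\Phi{M_j}\mathbf 1_{\{\Phi\le M_j\}}\ge\omega,\qquad\sum_{j\ge0}\min\Big\{\frac\Phi{M_j},\Big(\frac{M_j}\Phi\Big)^{1/3}\Big\}\le C\omega,\qquad\sum_{j\ge0}\frac\lambda{M_j}\le1 .
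$$

Adding (5.11) over all $M=M_j$ therefore gives

$$
\int_0^S\omega\,dt\le C\Big(\lambda+\int_0^Sk^2\,dt\Big)+C\int_0^Sk\,\omega\,dt .
$$

Because $\omega^2\le\omega$, Young's inequality absorbs the last term, so that $\int_0^S\omega\,dt\le C(\lambda+\int_0^Sk^2dt)$.

By (5.4), $\min\{1,\|\zeta-N\|^2\}\le C\omega$. By (5.7), $\int_0^S\|\dot\sigma\|^2dt\le C(\lambda+\int_0^Sk^2dt)$. Since $\nabla^s\dot u=\zeta+\mathbb A\dot\sigma$, this proves (5.2). ∎

## 6. Convergence of Minimizers and Its Failure

**Theorem 6.1 (Convergence without a stress constraint).** *Let (P) have a strong minimizer, and let $\lambda\rho_\lambda\to\infty$ and $\lambda^2\rho_\lambda\to0$ as $\lambda\to0$. Then $\inf(\mathrm P_\lambda)\to\min(\mathrm P)$. Every sequence of almost minimizers has an accumulation point, and each accumulation point, together with its stress, is a global minimizer of (P).*

*Proof.* Apply Proposition 4.1 to the strong minimizer, with $\kappa=\rho_\lambda^{-1/2}$. Both $\lambda/\kappa$ and $\rho_\lambda\lambda\kappa$ equal $\lambda\rho_\lambda^{1/2}$, which tends to zero. Hence $\limsup_{\lambda\to0}\inf(\mathrm P_\lambda)\le\min(\mathrm P)$.

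Almost minimizers thus have bounded $J_\lambda$. So they have accumulation points, and they satisfy $\|\ell_\lambda\|_*^2\le C/\rho_\lambda=o(\lambda)$ and $\|\dot\ell_\lambda\|_*\le C$. By Proposition 3.3, each accumulation point $(u,u_D)$ is feasible for (P). Along the corresponding subsequence,

$$
\min(\mathrm P)\le J(u,u_D)\le\liminf J_\lambda\le\limsup J_\lambda\le\min(\mathrm P).
$$

This applies to every subsequence, and all assertions follow. ∎

If the penalty is weaker, the load can shear the body along a band of width $\lambda$ at bounded cost.

**Theorem 6.2 (Failure for small weights).** *Let the body, the material and $\gamma>0$ be arbitrary. There are $C^\infty$ data for which $(u,\sigma,u_D)=0$ is a strong minimizer of (P), while*

$$
\inf(\mathrm P_\lambda)\le\min(\mathrm P)-1
$$

*for all small $\lambda$ and all $0\le\rho\le\gamma/\lambda$. For such weights, no accumulation point of almost minimizers is feasible for (P).*

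*Proof. Step 1. The limit problem.* Let $B_r$ be the ball from Lemma A.1, with the origin at its center. Choose a skew matrix $Q\ne0$ and a function $a\in C_c^\infty(\Omega)$ that is positive in $B_r$ and zero elsewhere. For a number $\beta>0$ to be fixed below, set

$$
u_0=0,\qquad\sigma_0=0,\qquad\mu=0,\qquad v=\beta\,a(x)\,Qx .
$$

As $v$ vanishes outside $B_r$, the triangle inequality and the convexity of the square give

$$
\|\dot u-v\|_1^2\ge\|v\|_1^2-2\|v\|_1\big(\|\dot u\|_{L^1(B_r)}-\|\dot u\|_{L^1(\Omega\setminus B_r)}\big).
$$

By Lemma A.1, every weak solution therefore satisfies

$$
J\ge T\|v\|_1^2+\big(\tfrac\alpha2-C\|v\|_1\big)\|u_D\|^2_{H^1(\mathbf H^2)} .
$$

We take $\alpha:=2C\|v\|_1$. Then zero is a minimizer and $\min(\mathrm P)=T\|v\|_1^2$.

*Step 2. An artificial slip band.* Let $\vartheta_\lambda$ equal one on $[0,r]$, vanish on $[r+\lambda,\infty)$, and be affine in between. Put $u_\lambda:=t\,\vartheta_\lambda(|x|)\,Qx$. Then $\nabla^s\dot u_\lambda=Z_\lambda/\lambda$, where $Z_\lambda$ is uniformly bounded, trace-free, and supported in a shell of volume at most $C\lambda$. Define $\sigma$ by

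$$
\mathbb A\dot\sigma+\partial I_\lambda(\sigma)=Z_\lambda/\lambda,\qquad\sigma(0)=0 .
$$

Then $(u_\lambda,\sigma)$ solves (3.2) with $u_D=0$ and $\ell:=-\operatorname{div}\sigma$.

The equation for $\sigma$ acts pointwise, so $\sigma$ vanishes outside the shell. Taking traces gives $\operatorname{tr}\mathbb A\sigma=0$, and hence $|\sigma|\le C|\sigma^D|$. With $d(t):=\operatorname{dist}(\sigma(t),\mathcal K)$, it follows that $\|\sigma(t)\|\le C(d(t)+\sqrt\lambda)$. Testing with $\dot\sigma$ gives

$$
\int_0^t\|\dot\sigma\|^2_{\mathbb A}+\frac{d(t)^2}{2\lambda}=\frac{(Z_\lambda,\sigma(t))}\lambda\le C\Big(1+\frac{d(t)}{\sqrt\lambda}\Big).
$$

Consequently $\|\dot\ell\|_*^2\le C$ and $\|\ell\|_*^2\le C\lambda$. Since also $\|\nabla^s\dot u_\lambda\|_1\le C$, we obtain

$$
\inf(\mathrm P_\lambda)\le C(1+\gamma)+T\|\dot u_\lambda-v\|_1^2,
$$

with $C$ independent of $\beta$ and $\alpha$.

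*Step 3. Comparison.* As $\lambda\to0$,

$$
\|\dot u_\lambda-v\|_1-\|v\|_1\to\int_{B_r}\big(|\beta a-1|-\beta a\big)|Qx|\,dx .
$$

As $\beta\to\infty$, the right-hand side tends to $-\int_{B_r}|Qx|\,dx<0$ by dominated convergence, while $\|v\|_1\to\infty$. A sufficiently large $\beta$ therefore gives the asserted inequality. By lower semicontinuity, accumulation points satisfy $J\le\min(\mathrm P)-1$, so they are not feasible. ∎

In the remaining examples, the initial displacement is chosen so that the cheapest control already drives plastic flow. This allows us to identify the minimizer of (P) exactly.

**Lemma 6.3 (Control of least norm).** *Let $\hat u_0$ be the element of least $\mathbf H^2$-norm in $u_0+(\mathbf H^2\cap\mathbf H^1_D)$, and put*

$$
\bar u_D(t):=\frac{\cosh(T-t)}{\cosh T}\,\hat u_0 .
$$

*Then every control $u_D$ satisfies*

$$
\|u_D\|^2_{H^1(\mathbf H^2)}=\|\bar u_D\|^2_{H^1(\mathbf H^2)}+\|u_D-\bar u_D\|^2_{H^1(\mathbf H^2)} .
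$$

*Proof.* Let $y=u_D-\bar u_D$. Since $\ddot{\bar u}_D=\bar u_D$ and $\dot{\bar u}_D(T)=0$, integration by parts gives $(\bar u_D,y)_{H^1(\mathbf H^2)}=-(\dot{\bar u}_D(0),y(0))_{\mathbf H^2}$. This vanishes because $\hat u_0$ is orthogonal to $\mathbf H^2\cap\mathbf H^1_D$. ∎

We can now prove the main result.

**Theorem 6.4 (Failure for large weights and without a load).** *Let Assumption 5.1 hold, and let $\alpha,\gamma>0$. There are $C^\infty$ data $u_0,\sigma_0,\mu,v$ and a constant $c>0$ with the following properties.*

1. *Problem (P) has a unique minimizer. It is strong, its displacement is $C^\infty$, and its stress is constant.*
2. *For all small $\lambda$ and all $\rho\ge\gamma/\lambda^2$, we have $\inf(\mathrm P_\lambda)\ge\min(\mathrm P)+c$.*
3. *For such weights, no accumulation point of almost minimizers is optimal for (P).*

*Assertions 2 and 3 remain true if $\ell=0$ is imposed. They also remain true if (1.2) is imposed with any $R>\|\sigma_0\|_{L^s(W^{1,p})}$.*

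*Proof. Step 1. The data.* Let $\sigma_0$ be the constant matrix with $\sigma_0^D=\sigma_*$ and $\operatorname{tr}\mathbb A\sigma_0=0$. Put

$$
u_0:=-\coth(T)\,V,\qquad b(t):=\frac{\sinh(T-t)}{\sinh T},\qquad B(t):=\int_0^tb,\qquad u^*:=u_0+BV .
$$

The control $\bar u_D$ from Lemma 6.3 coincides with $u^*$ on $\partial\Omega$.

Fix $0\ne a\in C_c^\infty(0,1)$ with $|a'|\le1$, extended by zero. For a small $\delta>0$, set

$$
w(x):=2\delta\,a(x_2/\delta)\,e_1,\qquad Z:=\nabla^sw=a'(x_2/\delta)\,N .
$$

In this proof, constants may depend on $\alpha$, $\gamma$ and $T$, but not on $\delta$. For some $c_1>0$ we have

$$
\|Z\|^2=c_1\delta,\qquad\|Z\|_1+\|w\|_1\le C\delta,\qquad|Z|\le\sqrt2,\qquad(N,Z)=0 .
$$

Define $\bar u:=u^*+Bw$, $v:=\dot{\bar u}$ and $\mu:=\nabla^s\dot{\bar u}=b\,(N+Z)$.

At each point, $\mu$ is a nonnegative multiple of $N$. By (5.1), $(\bar u,\sigma_0)$ is thus a strong solution for $\bar u_D$. Since $\Psi(\bar u)=0$, Lemma 6.3 shows that it is the unique minimizer. For every feasible point of $(\mathrm P_\lambda)$, the same lemma gives

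$$
G:=J_\lambda-\min(\mathrm P)=\Psi(u)+\tfrac\alpha2\|u_D-\bar u_D\|^2_{H^1(\mathbf H^2)}+\rho\|\ell\|_*^2+\|\dot\ell\|_*^2.\tag{6.1}
$$

*Step 2. A competitor.* The control $(\bar u_D,0)$ produces the displacement $u^*$ and a spatially constant stress. For it, $G=\Psi(u^*)\le C_1\delta^2$.

This stress, together with $y=\chi=0$, solves (4.1) for the strong solution $(u^*,\sigma_0)$. By the proof of Proposition 4.1, it converges to $\sigma_0$ in $H^1(\mathbb L^2)$. Being constant in space, it satisfies (1.2) for small $\lambda$. In every variant of the regularized problem, almost minimizers therefore eventually satisfy

$$
G\le2C_1\delta^2.\tag{6.2}
$$

*Step 3. Separation from the minimizer.* Let $\lambda\le\delta^2$ and $S:=\delta^{2/3}\le T$, and consider any feasible point with (6.2). We may replace $u_D$ in (3.2) by $u^*+u_D-\bar u_D$, which has the same trace. We apply Theorem 5.2 to the unloaded solution, and (3.4) to its difference from $u$. Since $|b(t)-1|\le Ct$ and $\lambda^{-2}\|\ell\|_*^2\le G/\gamma$, we obtain

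$$
\int_0^S\min\{1,\|\nabla^s\dot u-N\|^2\}\,dt\le C(\lambda+S^3+G)\le C\delta^2.\tag{6.3}
$$

Consider the linear functional

$$
\Lambda(u):=\int_0^S(\nabla^s\dot u,Z)\,dt .
$$

The set $F:=\{t<S:\|\nabla^s\dot u-N\|>1\}$ has measure at most $C\delta^2$ by (6.3). Its contribution to $\Lambda(u)$ is at most

$$
\sqrt2\int_F\|\nabla^s\dot u-\mu\|_1+\|\mu\|_1\,dt\le C\big(\sqrt{|F|\,G}+|F|\big)\le C\delta^2 .
$$

On $(0,S)\setminus F$ we use $(N,Z)=0$, (6.3) and the Cauchy–Schwarz inequality. The contribution of this set is at most $C\delta\sqrt S\,\|Z\|\le C\delta^{11/6}$. For small $\delta$ we thus have

$$
\Lambda(u)\le C\delta^{11/6},\qquad\Lambda(\bar u)=c_1\delta\,B(S)\ge\tfrac{c_1}2\,\delta^{5/3}.
$$

We fix $\delta$ so small that these bounds imply

$$
\Lambda(u)\le\tfrac12\Lambda(\bar u).\tag{6.4}
$$

*Step 4. Conclusion.* Since $|\Lambda(u)-\Lambda(\bar u)|^2\le2S\,\Psi(u)$, (6.4) gives $G\ge\Lambda(\bar u)^2/(8S)$. Every feasible point satisfies this inequality or violates (6.2). This proves assertion 2 with

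$$
c:=\min\{2C_1\delta^2,\ \Lambda(\bar u)^2/(8S)\}.
$$

As $Z$ is smooth with compact support, $\Lambda$ extends to a weakly continuous functional on $\mathcal U$. By Step 2, accumulation points of almost minimizers satisfy (6.4). They therefore differ from the unique minimizer. ∎

Applying Theorems 6.2 and 6.4 along subsequences shows that both conditions of Theorem 6.1 are needed.

**Corollary 6.5 (Exact range of weights).** *Let Assumption 5.1 hold, and let $\rho_\lambda>0$. Then $\inf(\mathrm P_\lambda)\to\min(\mathrm P)$ for all data admitting a strong minimizer if and only if*

$$
\lambda\rho_\lambda\to\infty\qquad\text{and}\qquad\lambda^2\rho_\lambda\to0 .
$$

*For $\rho_\lambda=\lambda^{-\theta}$, this means $1<\theta<2$.*

The remaining hypothesis of Theorem 6.1 cannot simply be deleted either. The reason is the classical slip of weak solutions along $\Gamma_D$ (see [3, 11]), for which $\Psi$ charges nothing.

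**Proposition 6.6 (Failure without a strong minimizer).** *Let $\Omega\subset\mathbb R^n$ be a bounded $C^1$ domain whose boundary contains a flat piece, let $\Gamma_D=\partial\Omega$, and let the material and $\alpha$ be arbitrary. There are $C^\infty$ data and $c>0$ such that (P) has a minimizer with $C^\infty$ state, while $\inf(\mathrm P_\lambda)\ge\min(\mathrm P)+c$ for all $\lambda>0$ and $\rho\ge0$, with or without (1.2).*

*Proof.* Choose coordinates such that $\Omega\cap U=U\cap\{x_2<0\}$ for a ball $U$ centered at the origin. Let $\sigma_0$ be constant, with $\operatorname{tr}\mathbb A\sigma_0=0$ and with $\sigma_0^D$ maximizing $N:\tau$ over $K$. Take $0\le a\in C_c^\infty(U)$ with $a(0)>0$, and set

$$
s_h:=h\,a\,(e^{x_2/h}-1),\qquad\varphi_h:=\partial_2s_h\,e_1-\partial_1s_h\,e_2 .
$$

All $\varphi_h$ are divergence-free and have the trace $ae_1$. As $h\to0$, both $\varphi_h$ and $\nabla^s\varphi_h-\frac a{2h}e^{x_2/h}N$ tend to zero in $L^2(\Omega)$.

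For $\tau$ as in (3.1), the expression

$$
(\nabla^s\varphi,\tau-\sigma_0)+\int_\Omega\varphi\cdot\operatorname{div}\tau\,dx
$$

depends only on the trace of $\varphi\in\mathbf H^1$. Since $N:(\tau-\sigma_0)\le0$, inserting $\varphi_h$ and letting $h\to0$ shows that it is nonpositive for the trace $ae_1$.

Now let $u_0=-\varphi_1$, $\mu=0$ and $v=0$. For the control $\bar u_D$ of Lemma 6.3, the trace of $\dot{\bar u}_D(t)$ is a positive multiple of $ae_1$ when $t<T$. Hence the stationary pair $(u_0,\sigma_0)$ satisfies (3.1). It has $\Psi=0$, so it is optimal and (6.1) holds.

Solutions of (3.2) satisfy $\dot u=\dot u_D$ on $\partial\Omega$. The trace inequality $\|y\|_{L^1(\partial\Omega)}\le C(\|y\|_1+\|\nabla^sy\|_1)$ from [11, Chapter II] then gives

$$
0<\|\dot{\bar u}_D\|^2_{L^2(L^1(\partial\Omega))}\le C\big(\Psi(u)+\|u_D-\bar u_D\|^2_{H^1(\mathbf H^2)}\big)\le CG .\qquad∎
$$

**Remark 6.7 (Scope of the results).** Theorem 6.1 holds for every body and material of Section 2, and so does Theorem 6.2. Theorem 6.4 uses both the corner (5.1) and the translation invariance of the layer. We do not prove it for bounded domains in $\mathbb R^n$ or for the von Mises yield set. We also do not claim that the recovery sequence of Proposition 4.1 satisfies (1.2). Theorem 6.1 and Corollary 6.5 concern the scheme without that constraint.

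## Appendix A. An Auxiliary Estimate

**Lemma A.1.** *Let $u_0=0$ and $\sigma_0=0$. There are a ball $B_r\Subset\Omega$ and a constant $C>0$ such that every weak solution satisfies*

$$
\int_0^T\|\dot u\|_{L^1(B_r)}-\|\dot u\|_{L^1(\Omega\setminus B_r)}\,dt\le C\|u_D\|^2_{H^1(\mathbf H^2)} .
$$

*Proof.* Let $\zeta:=\nabla^s\dot u-\mathbb A\dot\sigma$, which is a measure for almost all $t$. Let $K$ contain the ball of radius $c_K$ about zero. Testing (3.1) with all smooth, compactly supported $\tau$ with $|\tau|\le c_K$ gives

$$
c_K\|\zeta\|_{\mathfrak M(\Omega)}+\tfrac12\tfrac d{dt}\|\sigma\|^2_{\mathbb A}\le(\nabla^s\dot u_D,\sigma).
$$

Hence $\|\sigma\|_{C(\mathbb L^2)}\le C\|u_D\|_{H^1(\mathbf H^2)}$ and

$$
\int_0^T\|\zeta\|_{\mathfrak M(\Omega)}\,dt\le C\|u_D\|^2_{H^1(\mathbf H^2)}.
$$

Fix a ball $B_{r_0}\Subset\Omega$. The operator $\mathcal L=\operatorname{div}\mathbb C\nabla^s$ is strongly elliptic with constant coefficients, so it has a fundamental solution $H$ with $|\nabla H(x)|\le C|x|^{1-n}$. In the sense of distributions, $\mathcal L\dot u=\operatorname{div}\mathbb C\zeta$. Therefore

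$$
h:=\dot u-H*\operatorname{div}(\mathbf 1_{B_{r_0}}\mathbb C\zeta)
$$

satisfies $\mathcal Lh=0$ in $B_{r_0}$ and $\|\dot u-h\|_{L^1(B_{r_0})}\le C\|\zeta\|_{\mathfrak M(\Omega)}$.

The interior estimate $\sup_{B_{r_0/2}}|h|\le C\|h\|_{L^1(B_{r_0})}$ gives a concentric ball $B_r$, independent of $h$, with $\|h\|_{L^1(B_r)}\le\|h\|_{L^1(B_{r_0}\setminus B_r)}$. The integrand in the assertion is thus at most $C\|\zeta\|_{\mathfrak M(\Omega)}$. ∎
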